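# Optimal growth exponents of vehicular platoons with a Fiedler bound under identical linear time-varying control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study platoons of $N$ identical vehicles with nearest-neighbor coupling, bounded weights and a uniform lower bound on the Fiedler eigenvalue. With two integrators, every common linear time-invariant controller is known to amplify the leader's motion exponentially in $N$. We determine what happens when the common controller is linear but time-varying.

Suppose the vehicle has no pole in the open right half-plane, and let $m\ge2$ be the largest multiplicity of its imaginary-axis poles. A periodic controller that uses the exact model and measures only spacing errors achieves an $L_2$ position gain $O(N^{m-1})$. It can be designed to tolerate any prescribed clock offset below half a period between neighbors.

The exponent is optimal. With a common clock, every stabilizing linear controller leaves some vehicle with a gain of order at least $(N/\ln N)^{m-1}$. For exponentially stabilizing periodic controllers the logarithm disappears. For $m$ integrators in series with proper stable dynamics and a common clock, the optimal exponent is $m-2$ for the derivatives of orders $1,\dots,m-1$, and $m-1$ for order $m$. Exponential growth remains unavoidable for a vehicle with an open right half-plane pole, and in predecessor following with equal weights when the offsets may reach half a period.

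## I. Introduction

Vehicles that keep a constant spacing using only onboard sensors can travel closely without relying on a radio link. The difficulty is that a small maneuver of the leader may become a large one further down the platoon.

For identical linear time-invariant (LTI) controllers this effect is well understood. With two integrators in the open loop, predecessor following amplifies the leader's motion exponentially in the number $N$ of vehicles [2]. Asymmetric bidirectional control has a stability margin independent of $N$ [3], but it too amplifies exponentially, which is called *harmonic instability* [4]. Herman, Martinec, Hurák and Šebek [1] proved that two integrators and a uniform bound on the Fiedler eigenvalue force harmonic instability for every LTI controller. They extended this to other transfer functions of the platoon in [5]. Limitations for wider LTI classes are given in [6].

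Known remedies change the architecture. Examples are nonidentical controllers [7] and serial consensus, which needs information from beyond the nearest neighbors [8], [9]. The impossibility theorem of Farnam and Sarlette [10] does allow time-varying controllers. However, it uses disturbances spread along the whole platoon, so it does not bound the response to the leader.

This leaves three questions about the setting of [1]. Is exponential growth a consequence of linearity, or of time invariance? If it can be avoided, how slow can the growth be? How closely must the vehicles' clocks agree?

We answer the first two, and the third for predecessor following. For $m\ge2$ integrators in series with proper stable dynamics, bounded weights, a Fiedler bound and a common clock, the largest gain in the platoon has the following order.

| Signal | Any LTI controller [1] | Lower bound, any stabilizing linear controller | Best exponentially stabilizing periodic controller |
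|---|---|---|---|
| position, or $m$th derivative | exponential | $N^{m-1}/\ln^{m-1}N$ | $\Theta(N^{m-1})$ |
| derivatives $1,\dots,m-1$ | exponential | $N^{m-2}/\ln^{m-1}N$ | $\Theta(N^{m-2})$ |

Several ingredients are borrowed. Our controllers combine generalized holds [11] with the change of variables $e^{-At}x$ used in [12], and related sampled consensus protocols appear in [13]. The use of distinct gains follows serial consensus [8]. The general lower bound plays high-frequency attenuation against low-frequency tracking, as [6] does for LTI systems. Averaging over time shifts is a standard device [14]. The contributions here are the gain estimates, the matching lower bounds and the threshold for clock offsets.

Section II sets up the model. Section III gives the lower bounds and Section IV the controllers that attain them. Section V treats clock offsets and special cases. Two longer proofs are in the appendices.

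## II. Preliminaries and model

*Notation.* Signals are locally square integrable and vanish for $t<0$. We identify a transfer function with its causal operator. The symbol $D$ denotes differentiation, and $D^{-1}=1/s$. We put $\|f\|_\sigma=\|e^{-\sigma t}f\|_{L_2}$ and use the same symbol for the induced operator norm. For a transfer function, $\|H\|_\sigma=\sup_{\operatorname{Re}s>\sigma}|H(s)|$, so $\|\cdot\|_0$ extends the $\mathcal H_\infty$ norm to time-varying systems.

For a causal linear operator $X$, the norm $\|X\|_\sigma$ is nonincreasing in $\sigma$. This follows by writing a decreasing weight as a positive mixture of indicators of intervals $[0,t]$. Interpolation with change of measure [15] gives

$$\|X\|_\sigma\le\|X\|_0^{1-\sigma/\sigma_0}\,\|X\|_{\sigma_0}^{\sigma/\sigma_0},\qquad 0\le\sigma\le\sigma_0. \tag{1}$$

The constants in $\lesssim$ and $\gtrsim$ may depend on the vehicle, the controller and the numbers $\ell,\lambda_{\min}$ below. They do not depend on $N$ or on the individual weights.

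### A. System model

Vehicle 1 is the leader, and its position $y_1$ is the input. Positions are measured relative to the desired formation. Each follower has the same strictly proper rational model $G(s)=C(sI-A)^{-1}B$, in a minimal realization. Any integrators prescribed for the controller are counted in $G$. For $i=2,\dots,N$,

$$y_i=Gu_i,\qquad u_i=Ke_i,\qquad e_i=\mu_i(y_{i-1}-y_i)-\mu_i\epsilon_i(y_i-y_{i+1}),$$

where $\mu_i>0$, $\epsilon_i\ge0$ and $\epsilon_N=0$. With $y=(y_2,\dots,y_N)^T$ and the open loop $M=GK$ acting on each component,

$$y=ML(\mathbf 1y_1-y). \tag{2}$$

Here $L$ is the tridiagonal reduced Laplacian, indexed by $2,\dots,N$. Its eigenvalues $\lambda_2,\dots,\lambda_N$ are real [1, Lemma 1]. Throughout the paper we assume

$$L_{ii}\le\ell,\qquad \lambda_i\ge\lambda_{\min}>0, \tag{3}$$

with $\ell$ and $\lambda_{\min}$ fixed. Then $\lambda_i\le\|L\|_\infty\le2\ell$. By [1, Theorem 1], such constants exist whenever $1\le\mu_i\le\mu_{\max}$ and $\epsilon_i\le\epsilon_{\max}<1$.

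Define

$$P=I-L/\ell,\qquad \pi_i(n)=[P^{n-1}(I-P)\mathbf 1]_i,\qquad \varphi_i(z)=[(zI+L)^{-1}L\mathbf 1]_i .$$

**Lemma 1.** *Under (3):*

a) *The spectral radius of $P$ is at most $1-\lambda_{\min}/\ell$, and $0\le(L^{-1})_{ij}\le1/\lambda_{\min}$.*

b) *$\pi_i$ is a probability distribution on $n\ge i-1$. For each fixed integer $r\ge0$, we have $\sum_nn^r\pi_i(n)\lesssim N^r$, and $|\varphi_i^{(r)}(z)|\lesssim N^r$ whenever $|z+\ell|\ge\ell$.*

c) *$\varphi_N(z)=\prod_{i=2}^N\lambda_i/(\lambda_i+z)$.*

*Proof.* a) The matrix $P$ is nonnegative, so its spectral radius is one of its eigenvalues $1-\lambda_i/\ell$. It is the transition matrix of a random walk absorbed at the leader. The number $\ell(L^{-1})_{ij}=\sum_{n\ge0}(P^n)_{ij}$ is the expected number of visits to $j$ from $i$, and it is largest for $i=j$. A diagonal entry of the nonnegative matrix $L^{-1}$ is at most its spectral radius.

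b) The distribution $\pi_i$ is the law of the absorption time, and

$$\sum_n n(n+1)\cdots(n+r-1)\,\pi_i(n)=r!\,[(I-P)^{-r}\mathbf 1]_i\le r!\,(\ell N/\lambda_{\min})^r .$$

For the second bound, differentiate $\varphi_i(z)=\sum_n\pi_i(n)\,\ell^n(\ell+z)^{-n}$ termwise.

c) This is the product formula of [1]. By Cramer's rule, $\varphi_N$ is a constant divided by $\det(zI+L)$, and $\varphi_N(0)=1$. ∎

### B. Controllers and gains

**Definition 1.** A causal linear operator $K$ is *admissible* if $\|K\|_\sigma<\infty$ for some $\sigma$ and $K$ stabilizes a single follower with some weight $\lambda_0>0$. This means that, with $S=(I+\lambda_0GK)^{-1}$, the four maps $S$, $SG$, $KS$ and $KSG$ are bounded on $L_2$.

We call an admissible $K$ *periodic* if it commutes with the delay by some $h>0$ and the loop is exponentially stable, that is, the four maps have finite norm $\|\cdot\|_{-\rho}$ for some $\rho>0$.

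An admissible controller need not have finite order or smooth coefficients. Since $G$ is strictly proper, $\|M\|_\sigma\to0$ as $\sigma\to\infty$. Hence (2) has the unique causal solution $y_i=T_iy_1$, where

$$T_i=-\sum_{n\ge i-1}(L^n\mathbf 1)_i\,(-M)^n. \tag{4}$$

The terms with $n<i-1$ vanish because $L$ is tridiagonal and $L\mathbf 1$ is supported at vehicle 2. We put $T_1=I$.

**Definition 2.** The *position gains* of the platoon are $\gamma=\|T_N\|_0$ and $\Gamma=\max_{1\le i\le N}\|T_i\|_0\ge1$.

For LTI controllers, $\gamma$ is $\mu_2$ times the norm studied in [1], and $\lambda_{\min}\le\mu_2\le\ell$. A family of stable platoons is *harmonically stable* if $\limsup_{N\to\infty}\gamma^{1/N}\le1$.

We say that $G$ has *type $m$* if $G=G_0/s^m$, where $m\ge2$ and $G_0$ is proper and stable with $G_0(0)\ne0$. For such $G$ and $0\le k\le m$, the $k$th derivatives of the positions satisfy (2) with $M$ replaced by

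$$M_k=(s^kG)\,K\,D^{-k}.$$

Again $\|M_k\|_\sigma\to0$. The corresponding gains from $y_1^{(k)}$ are denoted by $\gamma^{(k)}$ and $\Gamma^{(k)}$. For LTI controllers they do not depend on $k$, but in general they do. The relevant exponents are

$$p_0=p_m=m-1,\qquad p_k=m-2\quad(0<k<m).$$

**Lemma 2.** *Let $G$ have type $m$ and let $K$ be admissible. Then $V_{kj}=D^kSD^{-j}$ is bounded on $L_2$ for $0\le k\le j\le m$. If $K$ is periodic, then $\|V_{kj}\|_{-\rho}<\infty$ for small $\rho>0$.*

*Proof.* Choose a proper stable $H_1$ with $G_0H_1=s^{m-j}+O(s^m)$ at zero. Then $H_2=s^{-j}-GH_1$ is proper and stable. Therefore $e=SD^{-j}f=(SGH_1+SH_2)f$ and $u=Ke$ depend boundedly on $f$.

Choose a stable rational $H$ with $H=O(s^{-m})$ at infinity and $1-H=O(s^m)$ at zero. Since $e=s^{-j}f-\lambda_0Gu$,

$$D^ke=Hs^k e+(1-H)\big(s^{k-j}f-\lambda_0s^{k-m}G_0u\big).$$

The filters applied to $e$, $f$ and $u$ are proper and stable. The same argument applies to $\|\cdot\|_{-\rho}$. ∎

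Put $Q=I+\lambda_0M_k$, with $M_0=M$. The lower bounds rest on the identities

$$Q\,SG=G\qquad(k=0,\text{ any }G), \tag{5}$$

$$QV_{km}=D^{k-m},\qquad V_{0k}Q=D^{-k},\qquad V_{0k}Q^2V_{km}=D^{-m}\qquad(\text{type }m). \tag{6}$$

They follow from $Q=D^kS^{-1}D^{-k}$.

## III. Lower bounds for linear controllers

By (5) and (6), stabilization forces a large open-loop norm for small $\sigma$. The next lemma shows that a small platoon gain forces the opposite. Fix $\sigma_0>0$ with $2\ell\|M\|_{\sigma_0}\le1/4$.

**Lemma 3.** *Suppose that $\sigma:=\sigma_0\ln(2\Gamma)/(N-1)\le\sigma_0$. Then*

$$\|M\|_\sigma\lesssim\Gamma/\sigma,\qquad \|M^2\|_\sigma\lesssim N\Gamma/\sigma .$$

*For $G$ of type $m$, the same holds with $M_k$ and $\Gamma^{(k)}$ in place of $M$ and $\Gamma$.*

*Proof.* By (4), $\|T_i\|_{\sigma_0}\le\frac43\,4^{-(i-1)}\le e^{-(i-1)}$ for $i\ge2$. Then (1) gives $\|T_i\|_\sigma\le\Gamma e^{-(i-1)\sigma/\sigma_0}$. In particular,

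$$\|T_N\|_\sigma\le\tfrac12,\qquad \sum_{i=2}^N\|T_i\|_\sigma\le\sigma_0\Gamma/\sigma .$$

Multiplying (2) by $L^{-1}$ yields

$$M(I-T_i)=W_i,\qquad W_i:=\sum_j(L^{-1})_{ij}T_j. \tag{7}$$

Lemma 1a gives $\|W_i\|_\sigma\lesssim\Gamma/\sigma$. Since $\|(I-T_N)^{-1}\|_\sigma\le2$, equation (7) with $i=N$ proves the first bound.

Now apply $M$ to that equation and substitute $MT_j=M-W_j$:

$$M^2(I-T_N)=\sum_j(L^{-1})_{Nj}\,(M-W_j).$$

Each of the $N-1$ terms has norm $\lesssim\Gamma/\sigma$, which proves the second bound. Only (2), causality and the choice of $\sigma_0$ were used, so the proof applies to $M_k$. ∎

**Theorem 1.** *Assume (3), and let all followers use the same admissible controller.*

a) *If $G$ has a pole in the open right half-plane, then $\Gamma\gtrsim e^{cN}$ for some $c>0$.*

b) *If $G$ has an imaginary-axis pole of multiplicity $m\ge2$, then $\Gamma\gtrsim(N/\ln N)^{m-1}$.*

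c) *If $G$ has type $m$, then $\Gamma^{(k)}\gtrsim N^{p_k}/(\ln N)^{m-1}$ for $0\le k\le m$.*

*Proof.* If the hypothesis of Lemma 3 fails, then $2\Gamma>e^{N-1}$ and there is nothing to prove. Otherwise Lemma 3 and (5) give

$$\|G\|_\sigma\le\|Q\|_\sigma\|SG\|_0\lesssim\Gamma/\sigma .$$

a) Since $\|G\|_\sigma$ is finite, $\sigma$ is at least the real part of the unstable pole. Hence $\ln(2\Gamma)\gtrsim N$.

b) Here $\|G\|_\sigma\gtrsim\sigma^{-m}$ for $0<\sigma\le\sigma_0$. Therefore

$$\Gamma\gtrsim\sigma^{1-m}\gtrsim\big(N/\ln(2\Gamma)\big)^{m-1}.$$

Either $\Gamma\ge N^m$ or $\ln(2\Gamma)\lesssim\ln N$. The claim follows in both cases.

c) Use Lemma 3 for $M_k$. For $k\in\{0,m\}$, Lemma 2 and the first two identities in (6) give $\sigma^{-m}\lesssim\|Q\|_\sigma\lesssim\Gamma^{(k)}/\sigma$. For $0<k<m$, the third identity gives $\sigma^{-m}\lesssim\|Q^2\|_\sigma\lesssim N\Gamma^{(k)}/\sigma$. Conclude as in b). ∎

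For periodic controllers the logarithm can be removed, and the bound holds at the last vehicle. The proof is in Appendix A.

**Theorem 2.** *Assume (3), and let all followers use the same periodic controller. For all sufficiently large $N$:*

a) *If $G$ has an imaginary-axis pole of multiplicity $m\ge2$, then $\gamma\gtrsim N^{m-1}$.*

b) *If $G$ has type $m$, then $\gamma^{(k)}\gtrsim N^{p_k}$ for $0\le k\le m$.*

## IV. Controllers that attain the bounds

Let $R_\theta$ be the delay by $\theta\ge0$, and let $R_\theta^*$ be the corresponding left shift. A vehicle whose clock is ahead by $\theta$ implements $K^\theta=R_\theta^*KR_\theta$. We say that the platoon has *skew at most $\delta$* if follower $i$ uses $K^{\theta_i}$ and $|\theta_i-\theta_{i-1}|\le\delta$ for $i\ge3$. The offsets may accumulate along the platoon.

Fix a period $h>0$ and a number $0\le\delta<h/2$, and put $\eta=h/2-\delta$. By minimality of $(A,B,C)$, there are a continuous column $g_o(t)$ and a continuous row $g_c(t)$ with

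$$\int_0^\eta g_o(t)Ce^{At}\,dt=I,\qquad \int_{h/2}^{h/2+\eta}e^{-At}Bg_c(t)\,dt=I .$$

They are obtained by normalizing $e^{A^Tt}C^T$ and $B^Te^{-A^Tt}$ by the respective Gramians. Given a gain matrix $F$, the controller first observes and then acts in each period $q$:

$$\hat e[q]=\int_0^\eta g_o(t)\,e(qh+t)\,dt,\qquad u(qh+t)=g_c(t)F\hat e[q]\quad\text{for }t\in[\tfrac h2,\tfrac h2+\eta]. \tag{8}$$

At all other times $u=0$. This controller is linear, causal, finite-dimensional and bounded on $L_2$. It does not depend on $N$.

**Theorem 3.** *Assume (3). Suppose that $G$ has no pole in the open right half-plane, and let $m\ge1$ be the largest multiplicity of its imaginary-axis poles. Then (8) with $F=I/\ell$ is a periodic controller in the sense of Definition 1. For every platoon with skew at most $\delta$,*

$$\Gamma\lesssim N^{m-1}.$$

*The platoon is exponentially stable, with an asymptotic decay rate bounded away from zero independently of $N$.*

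*Proof.* The $q$th period of follower $i$ starts at $t_{i,q}=qh-\theta_i$. Between its actions $q-1$ and $q$ the vehicle moves freely. Its state $x_i$ therefore has a constant value $w_i[q]=e^{-At}x_i(t)$ on that interval.

The $q$th action of each neighboring follower takes place within $[t_{i,q}+\eta,\,t_{i,q}+h]$. So during the $q$th observation of vehicle $i$, every such neighbor is between its own actions $q-1$ and $q$. Only vehicle 2 sees the leader, and we put

$$x_1[q]=\int_0^\eta g_o(t)\,y_1(t_{2,q}+t)\,dt,\qquad w_1[q]=e^{-At_{2,q}}x_1[q].$$

By Cauchy–Schwarz, $\|x_1\|_{\ell_2}\lesssim\|y_1\|_0$. The normalizations of $g_o$ and $g_c$ give

$$\hat e_i[q]=e^{At_{i,q}}\big[L(\mathbf 1w_1[q]-w[q])\big]_i,\qquad w_i[q+1]=w_i[q]+\ell^{-1}e^{-At_{i,q}}\hat e_i[q].$$

The offsets cancel, leaving

$$w[q+1]=Pw[q]+(I-P)\mathbf 1w_1[q]. \tag{9}$$

We have $\|e^{At}\|\lesssim(1+t)^{m-1}$ for $t\ge0$, so (9) and Lemma 1a prove the stability claim. The case of one follower with weight $\ell$ verifies Definition 1.

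Solving (9) for $x_i[q]:=x_i(t_{i,q})$ gives

$$x_i[q]=\sum_{n\ge i-1}\pi_i(n)\,e^{A(nh+\theta_2-\theta_i)}\,x_1[q-n].$$

For these $n$ we have $|\theta_2-\theta_i|\le nh/2$, so the matrix exponential has norm $\lesssim n^{m-1}$. Young's inequality and Lemma 1b yield $\|x_i\|_{\ell_2}\lesssim N^{m-1}\|y_1\|_0$.

Finally, $F\hat e_i[q]=e^{-Ah}x_i[q+1]-x_i[q]$. Hence $|y_i(t)|\lesssim|x_i[q]|+|x_i[q+1]|$ throughout period $q$, which completes the proof. ∎

Stability also gives exact asymptotic tracking whenever the leader eventually follows a free motion of $G$. With two integrators, the spacing errors thus tend to zero at every constant cruising speed.

A different choice of $F$ attains all the exponents $p_k$ at once. The proof is in Appendix B.

**Theorem 4.** *Assume (3), let $G$ have type $m$, and let the followers share a common clock. There is a matrix $F$, depending only on $G$, $h$ and $\ell$, for which (8) is a periodic controller, the platoon is stable as in Theorem 3, and*

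$$\Gamma^{(k)}\lesssim N^{p_k}\qquad\text{for all }k=0,\dots,m .$$

## V. Clock offsets and special cases

The restriction $\delta<h/2$ in Theorem 3 cannot be relaxed by any choice of periodic controller.

**Theorem 5.** *Let $G$ have an imaginary-axis pole of multiplicity at least two, and let $K$ be admissible. Consider predecessor following with $\epsilon_i=0$ and $\mu_i=\lambda_0$. There is $\varrho>1$ such that, for every $N$, some clock offsets give $\gamma\ge\varrho^{N-1}$. If $K$ has period $h$, these offsets can be chosen with skew at most $h/2$.*

*Proof.* On causal operators, the map $X\mapsto X^\theta=R_\theta^*XR_\theta$ preserves sums and products and fixes LTI operators. With $T=I-S$ and $W=SG$, we therefore have

$$T_N=T^{\theta_N}\cdots T^{\theta_2},\qquad (I-T^\theta)G=W^\theta .$$

Average $T^\theta$ and $W^\theta$ over $\theta\in[0,\Theta]$. Take weak operator limits $\bar T$ and $\bar W$ along a sequence $\Theta\to\infty$. The limits are causal and unchanged by $X\mapsto X^\theta$. Hence they commute with all delays and are $\mathcal H_\infty$ transfer functions.

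Testing on a nonzero $f$ with $f,Gf\in L_2$ gives $(1-\bar T)G=\bar W$. At the multiple pole $s_0$ it follows that

$$1-\bar T(s_0+x)=O(x^2)\qquad\text{as }x\downarrow0 .$$

Also $\|\bar T\|_\sigma\le\|T\|_\sigma<1$ for large $\sigma$. If $\|\bar T\|_0\le1$, then $\operatorname{Re}(1-\bar T)$ would be a positive harmonic function in the right half-plane. Harnack's inequality would give $\operatorname{Re}(1-\bar T(s_0+x))\gtrsim x$ for $0<x\le1$, a contradiction. So $\|\bar T\|_0>1$.

Let $\gamma^*$ be the supremum of $\gamma$ over all offsets. In the product for $T_N$, average and pass to the weak limit one factor at a time. This gives

$$\gamma^*\ge\|\bar T^{N-1}\|_0=\|\bar T\|_0^{N-1},$$

so any $\varrho\in(1,\|\bar T\|_0)$ works. For periodic $K$, multiples of $h$ can be added to the offsets until neighbors differ by at most $h/2$. ∎

The most common vehicle models have type two. For them, Theorems 1, 2 and 4 give the following.

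**Corollary 1.** *Let $G$ have type two, let $1\le\mu_i\le\mu_{\max}$ and $\epsilon_i\le\epsilon_{\max}<1$, and assume a common clock. A single periodic controller makes all these platoons harmonically stable. Its velocity gain is bounded independently of $N$, and its position and acceleration gains are $\Theta(N)$. No admissible controller keeps $\Gamma^{(0)}$ or $\Gamma^{(2)}$ bounded.*

For an explicit example, take $G=1/s^2$ and predecessor following with $\mu_i=\ell=1$ and a common clock. Use the state $x=(y,h\dot y)^T$. Under the controller of Theorem 3, each vehicle ends a period in the extrapolated state of its predecessor. Consequently

$$x_N[q+N-1]=\begin{bmatrix}1&1\\0&1\end{bmatrix}^{N-1}x_1[q]=\begin{bmatrix}1&N-1\\0&1\end{bmatrix}x_1[q].$$

This shows where time invariance enters the proof in [1]. For a scalar LTI system, $\|T^n\|_0=\|T\|_0^n$, so any peak above one compounds exponentially. A periodic system can behave like a Jordan block, whose norm exceeds one although its powers grow only polynomially.

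## VI. Conclusion

We considered platoons with bounded weights, a Fiedler bound and identical linear controllers. The exponential growth proved in [1] depends on time invariance. For vehicles without open right half-plane poles and with largest imaginary-axis pole multiplicity $m\ge2$, periodic control reduces the position gain to order $N^{m-1}$. No admissible controller on a common clock has a smaller exponent. Neighboring clocks need only agree to within a fixed amount below half a period, and this threshold is sharp for predecessor following.

The constructions use an exact vehicle model and equal clock rates, and the gains concern only the leader's motion. We do not know whether the logarithm in Theorem 1 is needed for aperiodic controllers, or whether Theorem 5 extends to bidirectional coupling.

## Appendix A. Proof of Theorem 2

We first prove a statement about matrices.

**Lemma 4.** *Let $Z(s)$ be a $d\times d$ matrix function, analytic near zero, with $Z(0)$ nilpotent and $\det Z\not\equiv0$. Suppose that $\|Z(s)^{-\nu}\|\gtrsim|s|^{-m}$ near zero for some integer $\nu\ge1$. Under (3), for every small $r>0$ and all large $N$,*

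$$\sup_{\operatorname{Re}s>0,\ |s|<r}\|\varphi_N(Z(s))\|\gtrsim N^{m-\nu}.$$

*Proof.* The eigenvalues of $Z(s)$ are the determinations of finitely many Puiseux series $z=cs^\beta(1+o(1))$, with $c\ne0$ and rational $\beta>0$ [16, Ch. II].

*Case 1: some $\beta\neq1$.* We claim there is a real $\vartheta$ with $\cos\vartheta>0$ and $\operatorname{Re}(ce^{\jmath\beta\vartheta})<0$, where $\jmath=\sqrt{-1}$.

If $\beta>1$, the values for $|\vartheta|<\pi/2$ cover an arc longer than $\pi$, which proves the claim. If $\beta<1$, choose $|\vartheta_0|<\pi/2$ at which the real part is nonzero. Since $e^{2\pi\jmath\beta}$ is a root of unity other than 1, the values at $\vartheta_0+2\pi n$ sum to zero over one cycle. One of them thus has negative real part.

Fix a sufficiently small $s$ with argument $\vartheta$. Then $Z(s)$ has an eigenvalue $z$ with $2\lambda_{\min}\operatorname{Re}z+|z|^2<0$. As in [1], $|\lambda/(\lambda+z)|$ is bounded below on $[\lambda_{\min},2\ell]$ by a constant greater than one. By Lemma 1c, $\|\varphi_N(Z(s))\|$ grows exponentially.

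*Case 2: every $\beta=1$.* The eigenvalues of $Y(s)=Z(s)/s$ are bounded and bounded away from zero. So the coefficients of its characteristic polynomial are analytic at $s=0$, and its determinant does not vanish there.

Let $\kappa\ge0$ be the largest pole order at zero among $I,Y,\dots,Y^{d-1}$. By Cayley–Hamilton, $Y^{-\nu}$ is a combination of these matrices with bounded coefficients. Hence $\kappa\ge m-\nu$.

Take a fixed large circle that encloses the eigenvalues of $Y(s)$ for all small $s$. For $\xi$ on this circle, $(\xi I-Y(s))^{-1}$ is a combination of the same matrices, with coefficients analytic in $(s,\xi)$. Therefore $s^\kappa(\xi I-Y(s))^{-1}$ converges uniformly to some $\Psi(\xi)$ as $s\to0$. Define the entire matrix function

$$\Phi(x)=\frac1{2\pi\jmath}\oint e^{-x\xi}\,\Psi(\xi)\,d\xi .$$

Its derivatives at zero are $\Phi^{(j)}(0)=(-1)^j\lim_{s\to0}s^\kappa Y(s)^j$, and one of them is nonzero. Fix $x>0$ with $\Phi(x)\ne0$.

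Put $\tau=\sum_i1/\lambda_i\ge(N-1)/(2\ell)$ and $s=x/\tau$. Since $\sum_i\lambda_i^{-2}\le\tau/\lambda_{\min}$, Lemma 1c gives

$$\varphi_N(s\xi)=\exp\big(-x\xi+O(1/\tau)\big)$$

uniformly on and inside the circle. By Cauchy's formula, $s^\kappa\varphi_N(Z(s))\to\Phi(x)$ as $N\to\infty$, uniformly over Laplacians satisfying (3). Thus $\|\varphi_N(Z(s))\|\gtrsim\tau^\kappa\gtrsim N^{m-\nu}$. ∎

*Proof of Theorem 2.* In part a), let $k=0$ and $\nu=1$, and let $s_0$ be the pole. In part b), let $s_0=0$ and $\nu=m-p_k\in\{1,2\}$. Below, $T_N$ is built from $M_k$, and we may assume that it is bounded on $L_2$.

We use lifting [17]. Cutting signals into periods represents a causal periodic operator $X$ by a block Toeplitz matrix with blocks $X_n$ acting on $L_2[0,h]$. Put $\hat X(s)=\sum_{n\ge0}X_ne^{-nhs}$. This transform has the following standard properties.

- It preserves products.
- It is analytic for $\operatorname{Re}s>\sigma$ if $\|X\|_\sigma<\infty$.
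- It satisfies $\|\hat X(s)\|\le\|X\|_0$ for $\operatorname{Re}s>0$.
- For a strictly proper rational $H$ and large $\operatorname{Re}s$, the operator $\hat H(s)$ is compact and maps $e^{st}$ to $H(s)e^{st}$.

Let $U=I-Q^{-1}=\lambda_0M_kQ^{-1}$. Since $Q^{-1}$ equals $S$ or $V_{kk}$, the function $\hat U$ is analytic for $\operatorname{Re}s>-\rho$. One of the outer factors of $M_k$ is strictly proper. So $\hat U(s)$ is compact for large $\operatorname{Re}s$, and by analytic continuation it is compact throughout the half-plane. By the analytic Fredholm theorem, $\hat Q=(I-\hat U)^{-1}$ is meromorphic there.

Apply the lifted identities (5) or (6) to $e^{st}$ and continue analytically. The factors other than $\hat Q$ on their left sides are bounded near $s_0$, so

$$\|\hat Q(s_0+s)^\nu\|\gtrsim|s|^{-m}\qquad\text{for small }s\ne0. \tag{10}$$

In particular, 1 is an eigenvalue of $\hat U(s_0)$, of some finite algebraic multiplicity $d$. The spectral subspace of $\hat U(s_0+s)$ for the eigenvalues near 1 has a basis analytic in $s$ [16, Ch. VII]. Let $U_1(s)$ be the matrix of the restriction in this basis, and put

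$$Z(s)=\lambda_0\big(U_1(s)^{-1}-I\big).$$

Then $Z(0)$ is nilpotent and $\det Z\not\equiv0$. On this subspace $\hat Q=\lambda_0U_1^{-1}Z^{-1}$, and on the complementary spectral subspace $\hat Q$ is bounded. By (10), $Z$ satisfies the hypotheses of Lemma 4.

Lemma 1c, substituted into the power series (4), gives $T_N\prod_i(I+\lambda_iM_k)=\prod_i(\lambda_iM_k)$. Multiplying by $(\lambda_0Q^{-1})^{N-1}$, we obtain

$$T_N\prod_{i=2}^N\big(\lambda_0(I-U)+\lambda_iU\big)=\prod_{i=2}^N(\lambda_iU).$$

Lift this identity at $s_0+s$, with $s$ small and $\operatorname{Re}s>0$. On the spectral subspace, the factors on the left are the invertible matrices $U_1(Z+\lambda_iI)$. So $\hat T_N(s_0+s)$ acts there as $\varphi_N(Z(s))$. Lemma 4 gives $\|T_N\|_0\gtrsim N^{m-\nu}$. ∎

## Appendix B. Proof of Theorem 4

*The gain matrix.* Split $A=\operatorname{diag}(A_0,A_s)$, where $A_s$ is Hurwitz and $A_0$ is nilpotent of size $m$. By minimality, $A_0$ has a single Jordan block. We can therefore choose coordinates, indexed by $0,\dots,m-1$, in which $e^{A_0h}=I+J$ and $(Jx)_j=x_{j+1}$. Entries with index at least $m$ are taken to be zero.

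Choose distinct $\alpha_0,\dots,\alpha_{m-1}\in(0,1/\ell]$ and put

$$\Delta=\operatorname{diag}(\alpha_j),\qquad F=\operatorname{diag}(e^{-A_0h}\Delta,\,0).$$

As in Theorem 3, the sampled states obey $x_i[q+1]=e^{Ah}(x_i[q]+F\hat e_i[q])$. Their stable parts evolve by $e^{A_sh}$ and vanish for zero initial conditions. From now on, $x_i[q]$ denotes only the first $m$ coordinates, also for $i=1$. For the followers,

$$d_i[q]:=x_i[q+1]-(I+J)x_i[q]=\Delta\big[L(\mathbf 1x_1[q]-x[q])\big]_i. \tag{11}$$

The first equality also defines $d_1$.

System (11) is block triangular, with nonnegative diagonal blocks $I-\alpha_jL$. Their spectral radii are at most $1-\alpha_j\lambda_{\min}$. This proves the stability claim and verifies Definition 1.

*Coordinates for the $k$th derivative.* Fix $k$ and put

$$\xi_i=(d_{i,0},\dots,d_{i,k-1},\,x_{i,k},\dots,x_{i,m-1})^T.$$

We claim that

$$\|\xi_1\|_{\ell_2}\lesssim\|y_1^{(k)}\|_0,\qquad \|y_i^{(k)}\|_0\lesssim\|\xi_i\|_{\ell_2}\quad(i\ge2). \tag{12}$$

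Each entry of $\xi_1[q]$ is an integral of $y_1$ against a fixed bounded kernel over two periods. These integrals annihilate polynomials of degree less than $k$. Indeed, such a polynomial is a free output of $G$, so it gives $d_1=0$. Its state lies in $\ker A_0^k=\ker J^k$, so $x_{1,j}=0$ for $j\ge k$. Taylor's formula and Cauchy–Schwarz now give the first bound.

Within period $q$, the output $y_i$ is a free response plus a forced response. The $k$th derivative of the free response depends only on the entries $x_{i,j}[q]$ with $j\ge k$. The $k$th derivative of the forced response is $\lesssim|d_i[q]|$, because $g_c$ is bounded and $G$ has relative degree at least $m$. For $j\ge k$, the entry $d_{i,j}[q]$ is a fixed combination of entries of $\xi_i[q]$ and $\xi_i[q+1]$. This gives the second bound.

*The transfer matrix.* Let $\zeta$ be the discrete transform variable, and put $a=\zeta-1$. Equation (11) gives $x_i=\varphi_i(Z)x_1$ with $Z=\Delta^{-1}(aI-J)$. For $a\ne0$ the change from $x$ to $\xi$ is invertible, so $\xi_i=\varphi_i(Z_k)\xi_1$ for a matrix $Z_k$ similar to $Z$. From $(Zx)_j=d_j/\alpha_j$ we find

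$$(Z_k\xi)_j=\frac{a\xi_j}{\alpha_j}-\begin{cases}\xi_{j+1}/\alpha_{j+1},& j<k-1,\\[2pt] (a\xi_k-\xi_{k+1})/\alpha_k,& j=k-1,\\[2pt] \xi_{j+1}/\alpha_j,& j\ge k,\end{cases}$$

where the middle expression is zero if $k=m$. Thus $Z_k$ is upper triangular with diagonal entries $z_j=a/\alpha_j$. Its entries are bounded for $1<|\zeta|\le2$.

By the formula for functions of triangular matrices [18, Ch. 4], each entry of $\varphi_i(Z_k)$ is a sum, over chains $j_0<\dots<j_r$, of terms

$$(Z_k)_{j_0j_1}\cdots(Z_k)_{j_{r-1}j_r}\;\varphi_i[z_{j_0},\dots,z_{j_r}], \tag{13}$$

where the last factor is a divided difference.

Every point in the convex hull of the nodes has the form $z=\ell ta$ with $t\ge1$. The convex function $t\mapsto|1+ta|$ equals 1 at $t=0$ and exceeds 1 at $t=1$. Hence $|z+\ell|\ge\ell$ on this convex hull. The Hermite–Genocchi formula and Lemma 1b give

$$|\varphi_i[z_{j_0},\dots,z_{j_r}]|\lesssim N^r .$$

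Since $r\le m-1$, we obtain $\|\varphi_i(Z_k)\|\lesssim N^{m-1}$ for every $k$.

Now let $0<k<m$. The only chain with $r=m-1$ is $0<1<\dots<m-1$, and its term (13) contains the factor $(Z_k)_{k-1,k}=-a/\alpha_k$. The recursion for divided differences gives

$$|a\,\varphi_i[z_0,\dots,z_{m-1}]|=\frac{|\varphi_i[z_1,\dots,z_{m-1}]-\varphi_i[z_0,\dots,z_{m-2}]|}{|1/\alpha_{m-1}-1/\alpha_0|}\lesssim N^{m-2}.$$

Therefore $\|\varphi_i(Z_k)\|\lesssim N^{p_k}$ on $1<|\zeta|\le2$, for every $k$ and $i$. Parseval's identity on circles $|\zeta|\downarrow1$ gives $\|\xi_i\|_{\ell_2}\lesssim N^{p_k}\|\xi_1\|_{\ell_2}$. Together with (12), this proves the theorem. ∎
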